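# Harmonic Predictions from $n^{o(1)}$ Edge Weights, Given a Constant-Factor Envelope of the Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a similarity graph must be measured to learn what its harmonic solution (HS) predicts at one vertex? We study this question when an *envelope* is known: a graph with polynomially bounded weights that bounds the true weights from above and has the same Laplacian up to a constant spectral factor. We prove that, for every graph on $n$ vertices and every placement of the labels, any prediction can then be estimated to constant additive accuracy by reading only $n^{o(1)}$ true weights. No expansion, regularization, or geometric structure is required. As a result, all confident predictions can be identified, up to a constant slack in the threshold, with $n^{o(1)}$ reads for each confident vertex and each of its neighbors in the envelope. We also prove that polylogarithmically many reads do not suffice for one prediction, even when the edges are known and all weights lie in $[\frac12,1]$.

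## 1. INTRODUCTION

Graph-based semi-supervised learning spreads a few labels over a graph of similarities [21]. Measuring the similarities can cost more than inference. Ganu and Kveton [7] report that their running time on text is dominated by the database queries that build the graph. They propose to find the confident predictions by examining only a *core* of confident vertices and the *surface* around it.

The obstacle is that a prediction depends on the whole graph. It is an absorption probability of a random walk, and the walk may visit most vertices before it meets a label. Without prior information, even one highly confident prediction can require reading $\Omega(n)$ weights (Section 3.1).

We show that crude prior information removes this obstacle on every graph. Suppose that we know the edges, and know each weight up to a factor of two, within a polynomial range. This can leave a prediction anywhere between nearly zero and nearly one. Nevertheless, a randomized algorithm determines it to constant accuracy after reading

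$$\exp\left(O\left(\sqrt{\log n}\,(\log\log n)^{3/2}\right)\right)=n^{o(1)}$$

weights. After polynomial preprocessing of the prior information, the number of arithmetic operations obeys the same bound. We know of no earlier subpolynomial bound that holds on all graphs in this setting. It follows that, given such information, the confident predictions can be found with a number of reads proportional to the size of the core and surface, up to a factor of $n^{o(1)}$.

Section 2 reviews earlier work. Section 3 states our results, and then builds and analyzes the algorithm. Section 4 proves a superpolylogarithmic lower bound, and Section 5 lists open questions.

Our notation follows [7]. The $n$ vertices are split into a labeled set $l$ and an unlabeled set $u$. The symmetric matrix $W$ contains the weights $w_{xy}\ge0$, and $L$ is its Laplacian. We write $\mathbf 1_x$ for the indicator of a vertex $x$. Throughout, $n$ exceeds a sufficiently large constant.

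## 2. RELATED WORK

The HS with a regularizer $\gamma\ge0$ is

$$F^*_u=-(L_{uu}+\gamma I)^{-1}L_{ul}F_l, \tag{1}$$

where the rows of $F_l$ indicate the known classes. The original HS [21] has $\gamma=0$. Join each unlabeled vertex to a *sink* by an edge of weight $\gamma$. Then the entry $f^*_v[k]$ is the probability that the random walk from $v$, stopped at the labels and the sink, ends at a label of class $k$. The *confidence* at $v$ is $\|\mathbf f^*_v\|_\infty=\max_kf_v^*[k]$.

### 2.1 Large-scale and local inference

Nearly linear solvers [17] read the entire graph, and quantization [20] processes every example. Sublinear solvers estimate one coordinate at a cost polynomial in a condition number or inverse gap [3, 9]. For the related problem of effective resistance, such a dependence is necessary when the graph is unknown [5]. Local PageRank methods [2] now run in time almost linear in the inverse of their residual threshold [10], but this inverse must scale with the volume over which the walk spreads. On a two-dimensional grid with a few labels and $\gamma=0$, none of these bounds is subpolynomial. These methods do not assume an envelope, and our results show what is gained by having one.

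Ganu and Kveton [7] compute the HS on an induced $\varepsilon$-subgraph. Their Proposition 1 asserts that vertices outside its core have true confidence at most $\varepsilon$. This does not hold in general. Give $a$ and $b$ different labels, take unit edges $ax,xy,yb,zb,yo,oz$, and give $az$ weight 2. Removing $o$ leaves a $\frac23$-subgraph with surface $\{x,y,z\}$, but the true confidence at $x$ is $\frac{19}{27}$. We keep their strategy of growing a core, and do not use their bounds.

### 2.2 Shortcutting random walks

Our algorithm skips long stretches of a walk. This idea underlies the walk on spheres [12], its extension to smoothly varying coefficients [13], and fast spanning tree samplers [8, 14]. The graph algorithms compute their shortcuts from fully known weights.

We obtain shortcuts by expanding around a reference medium, as in [11], and sampling the terms of the series, as in [6]. We control the series by the localization theorem of Schild, Rao, and Srivastava [15], and use an exponential weight in the manner of Agmon [1]. Our blocks are modeled on overlapping domain decomposition [18]. Their construction adapts the trace argument of Arora, Barak, and Steurer [4] and the importance sampling of Spielman and Srivastava [16].

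## 3. INFERENCE WITH AN ENVELOPE

We begin with the model and the main theorem. Then we show how to simulate one long stretch of the walk, called a *jump*, from few weights. Next we add auxiliary vertices, called *hubs*, that barely change the HS. Finally, we show that with these hubs $n^{o(1)}$ jumps reach a label.

### 3.1 Envelopes

Fix a constant $b\ge1$, on which all hidden constants may depend, and let $0\le\gamma\le n^b$.

**DEFINITION 1.** *A graph $\bar W$ with Laplacian $\bar L$ is a* $\Lambda$-envelope *of $W$ if its nonzero weights lie in $[n^{-b},n^b]$, each of its components contains a labeled vertex, and*

$$w_{xy}\le\bar w_{xy}\ \text{ for all }x,y,\qquad \bar L_{uu}+\gamma I\preceq\Lambda\,(L_{uu}+\gamma I).$$

The learner knows $\bar W$, $\Lambda$, $\gamma$, and the labels. A *read* reveals one true weight $w_{xy}$.

The two inequalities hold whenever $\bar w_{xy}/\Lambda\le w_{xy}\le\bar w_{xy}$. For instance, the truncated Gaussian similarities in [7] lie in $[\exp(-\phi/2\sigma^2),1]$, so the unweighted neighborhood graph satisfies them with $\Lambda=\exp(\phi/2\sigma^2)$. An envelope may also contain edges that are absent from $W$. Two examples with $\gamma=0$ show what an envelope does and does not provide.

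The first is a *line graph* with differently labeled ends. All weights are one, except for an unknown edge of weight $1/(10n)$. The middle vertex has confidence above $0.9$, and its class depends on which half contains that edge. So $\Omega(n)$ reads are necessary when $\Lambda$ is unrestricted.

The second is a *binary tree* of odd depth, where a leaf has class 1 if most turns on its path are to the right, and class 2 otherwise. With unit weights, the root predicts $\frac12$. Halving all left weights moves the prediction to $1-o(1)$, and halving all right weights moves it to $o(1)$ (see Section 4.2). So the HS of the envelope is no substitute for the true HS, even when $\Lambda=2$.

**THEOREM 1.** *Let $1\le\Lambda\le n$ and $1/n\le\delta\le1/2$. There is a randomized algorithm that, given a $\Lambda$-envelope of $W$ and any vertex $v$, samples the endpoint of the walk on $W$ from $v$ within total variation distance $\delta$, using at most*

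$$Q=(\log n)^{O\left(\sqrt{\Lambda\,\log n\,\log K}\right)},\qquad K=\frac{\Lambda\ln n}{\delta},$$

*reads. After preprocessing that takes expected polynomial time and makes no reads, each sample takes time $Q$.*

Running times assume exact real arithmetic, with eigendecomposition counted as a polynomial-time operation. The number of reads does not depend on this convention. Note that $Q=n^{o(1)}$ whenever $\Lambda\log(1/\delta)\le(\log n)^{1-c}$ for a constant $c>0$. Sections 3.2 to 3.5 contain the proof.

### 3.2 Networks

A *network* is a weighted graph whose vertices are either *free* or *terminal*. Initially, the terminals are the labels and the sink. Functions on the free vertices are extended by zero, and the *energy* is

$$E(f)=\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2=f^\top Af .$$

The walk crosses each edge $xy$ at rate $w_{xy}$ in continuous time, and stops at a terminal. Its *Green function* from $v$ is $g=A^{-1}\mathbf 1_v$. The value $g_x$ is the expected time spent at $x$, and $g_x\le g_v=\max_f f_v^2/E(f)$.

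The Schur complement of $A$ onto a set $U$ is again the matrix of a network. Its energy is the least energy of an extension from $U$, and its inverse is the $U$-block of $A^{-1}$.

Let $a=\delta/(8\Lambda n^{b+2})$ and $a'=n^{b+4}$. A network is *tame* if it has at most $2n$ free vertices, all row sums of $A$ are at least $a$, and $\operatorname{tr}A\le a'$. Tameness is preserved by Schur complements and by making free vertices terminal. We set

$$\beta=1+2\ln(1+a'/a)=O(\log n).$$

We often use the following standard identity, which is verified by expanding both sides:

$$E(f\varphi)=\sum_xf_x^2\varphi_x(A\varphi)_x+\sum_{\{x,y\}\text{ free}}w_{xy}\varphi_x\varphi_y(f_x-f_y)^2. \tag{2}$$

**PROPOSITION 1.** *In a tame network:*

*(a) if $Ah=\mu\ge0$, then $\sum_{x:\mu_x>0}\mu_xf_x^2/h_x\le E(f)$ for all $f$;*

*(b) every Green function satisfies $E(\sqrt g)\le\beta$.*

**Proof:** Part (a) is Picone's inequality. If $h>0$, apply (2) to the product $(f/h)\,h$. The general case follows by adding a small constant to $\mu$ and taking a limit.

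For (b), let $s=1/a'$. Pairing $Ag=\mathbf 1_v$ with $\ln(1+g/s)$ gives

$$\sum_{\{x,y\}}w_{xy}(g_x-g_y)\ln\frac{g_x+s}{g_y+s}=\ln(1+g_v/s)\le\ln(1+a'/a).$$

All terms are nonnegative. If $g_x\ge\max\{g_y,s\}$, the term is at least $w_{xy}(g_x-g_y)^2/(2g_x)\ge\frac12w_{xy}(\sqrt{g_x}-\sqrt{g_y})^2$. Edges with both values below $s$ contribute at most $s\operatorname{tr}A\le1$ to $E(\sqrt g)$. ■

**PROPOSITION 2.** *Add edges of total energy $E'\le\eta E$ between free vertices of a tame network, and suppose that it remains tame. Then the law of the endpoint of the walk from any $v$ changes by at most $5\eta\beta$ in total variation.*

**Proof:** Let $E_t=E+tE'$ for $t\in[0,1]$, with matrix $A_t$. The probability of ending in a fixed set of terminals is $h=A_t^{-1}\mu\in[0,1]$, where $\mu\ge0$ does not depend on $t$. Let $g=A_t^{-1}\mathbf 1_v$ and $r=\sqrt g$. Then $dh_v/dt=-E'(g,h)$, where $E'(\cdot,\cdot)$ is the bilinear form of $E'$. On each edge,

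$$(g_x-g_y)(h_x-h_y)=2(r_x-r_y)(r_xh_x-r_yh_y)-(r_x-r_y)^2(h_x+h_y).$$

Hence $|E'(g,h)|\le2\sqrt{E'(r)E'(rh)}+2E'(r)$. By (2), $E_t(rh)\le g^\top\mu+E_t(r)\le1+\beta$. So the derivative is at most $2\eta\sqrt{\beta(1+\beta)}+2\eta\beta\le5\eta\beta$ in absolute value. ■

Proposition 2 turns a spectral bound into a guarantee at every vertex. It is what allows us to add hubs.

### 3.3 Jumps

Consider two tame networks on the same vertices, with unknown weights $w$ and known weights $\bar w$, such that $w\le\bar w$ and $\bar E\le\Lambda E$. The *capacity* of a free vertex is

$$\operatorname{cap}(x)=\min\{\bar E(f):f_x=1\}=1/(\bar A^{-1})_{xx}.$$

Let $S$ be a set of at most $Z$ free vertices whose capacities are within a factor of two. Let $\chi$ minimize $\bar E$ subject to $\chi=1$ on $S$, so that $0\le\chi\le1$. Comparing $\chi$ with the pointwise maximum of the minimizers for the individual vertices gives

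$$\bar E(\chi)\le2Z\operatorname{cap}(x)\qquad\text{for all }x\in S. \tag{3}$$

Fix an accuracy $\zeta\in(0,\frac12]$, and suppose that $Z$ and $1/\zeta$ are $n^{O(1)}$. Define

$$\lambda=2\ln\left(140\sqrt{\Lambda Z}/\zeta\right),\qquad\kappa_y=\lambda^2\sum_z\bar w_{yz}(\chi_y-\chi_z)^2 .$$

An edge $yz$ is *long* if $\lambda|\chi_y-\chi_z|>1$, and *short* otherwise. The long edges at $y$ have total envelope weight at most $\kappa_y$.

**DEFINITION 2.** *The true walk* ticks *at rate $\kappa_y$ while it is at a free vertex $y$, and also immediately after it crosses a long edge. A* jump *from $x\in S$ runs the walk until it ticks or reaches a terminal, and returns its position.*

**PROPOSITION 3.** *(a) From any start, the expected number of ticks is at most $2\lambda^2\Lambda\beta$.*

*(b) After polynomial preprocessing of $\bar w$, a jump can be sampled within total variation distance $\zeta$ using $(\log n)^{O(\sqrt\Lambda\log(\Lambda Z/\zeta))}$ reads and operations.*

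**Proof:** We first count the ticks. Then we show that a jump almost always ends with a tick, and finally we sample that tick.

*Step 1.* Let $h=\chi-\chi^2/2\le\frac12$. Since $(1-\chi_y)(\bar A\chi)_y=0$ at every free vertex, $\bar Ah=\kappa/(2\lambda^2)$. Proposition 1(a) gives $\sum_y\kappa_yf_y^2\le\lambda^2\bar E(f)$. If $g$ is the true Green function, the expected number of ticks is at most

$$2\sum_y\kappa_yg_y\le2\lambda^2\bar E(\sqrt g)\le2\lambda^2\Lambda\beta .$$

*Step 2.* Form the *stopped network* as follows. Keep the short edges. Replace each long edge $yz$ by an *exit edge* of weight $w_{yz}$ at each of its free endpoints, which records the opposite endpoint. Add at each free $y$ an exit edge of weight $\kappa_y$, which records $y$. All exit edges lead to a new terminal. The energy is

$$E_\dagger(f)=\sum_{\text{short}}w_{yz}(f_y-f_z)^2+\sum_{\text{long}}w_{yz}(f_y^2+f_z^2)+\sum_y\kappa_yf_y^2 .$$

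From now on, $g$ is its Green function from $x$. Stopping only shortens the walk, so $g_x\le\Lambda/\operatorname{cap}(x)$.

Let $F=\exp(\lambda(1-\chi))$ on all vertices, and $G=Fg$. On short edges, $(F_y-F_z)^2\le1.1\lambda^2(\chi_y-\chi_z)^2F_yF_z$. Since $F_x=1$, identity (2) gives

$$E_\dagger(G)\le g_x+0.55\sum_y\kappa_yG_y^2\le g_x+0.55\,E_\dagger(G).$$

Therefore $E_\dagger(G)\le3g_x$.

Let $\omega$ be the probability of reaching a terminal without a tick. Let $\psi=\max\{1-2\chi,0\}$, which is zero at $x$ and one on the original terminals. Pair $A_\dagger g=\mathbf 1_x$ with $\psi$ over the free vertices. The exit edges contribute nonnegative terms, so

$$\omega\le-\sum_{\text{short}}w_{yz}(g_y-g_z)(\psi_y-\psi_z).$$

Every edge that contributes to this sum has an endpoint $y$ with $F_y\ge\exp(\lambda/2)$. Moreover,

$$F_y|g_y-g_z|\le|G_y-G_z|+G_z|1-F_y/F_z|\le|G_y-G_z|+2\lambda|\chi_y-\chi_z|G_z .$$

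So the sum of $w_{yz}(g_y-g_z)^2$ over these edges is at most $8\exp(-\lambda)E_\dagger(G)$. By Cauchy–Schwarz and (3),

$$\omega\le\sqrt{24\exp(-\lambda)\,g_x\cdot4\bar E(\chi)}\le14\sqrt{\Lambda Z}\exp(-\lambda/2)=\zeta/10 .$$

*Step 3.* Define $\bar E_\dagger$ in the same way from $\bar w$. We have $\bar E_\dagger(f)\le\bar E(f)+2\sum_y\kappa_yf_y^2$ and $E_\dagger(f)\ge\frac12E(f)+\sum_y\kappa_yf_y^2$. Thus $E_\dagger\le\bar E_\dagger\le2\Lambda E_\dagger$.

Let $B$ be the weighted incidence matrix with $\|Bf\|^2=\bar E_\dagger(f)$, with exit edges oriented outward. Define

$$\Pi=B\bar A_\dagger^{-1}B^\top,\qquad\theta=B\bar A_\dagger^{-1}\mathbf 1_x,\qquad\Delta=\operatorname{diag}(w_e/\bar w_e).$$

Only $\Delta$ is unknown. Its entries lie in $[0,1]$, and each costs at most one read. We have $\Pi\Delta Bg=\theta$. On the range of the projection $\Pi$, the map $\Pi\Delta$ is symmetric with spectrum in $[\frac1{2\Lambda},1]$.

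Let $X$ be the set of exit edges. The walk leaves through $e\in X$ with probability $\nu_e=\Delta_e\sqrt{\bar w_e}\,(Bg)_e$. Since $\sum_{e\in X}\bar w_e\le2\sum_y\kappa_y\le4\lambda^2\bar E(\chi)$ and $\|\theta\|^2\le1/\operatorname{cap}(x)$,

$$\Big(\sum_{e\in X}\bar w_e\Big)^{1/2}\|\theta\|\le3\lambda\sqrt Z. \tag{4}$$

Let $1-s\,p(s)$ be the Chebyshev polynomial of degree $k+1$, shifted to $[\frac1{2\Lambda},1]$ and normalized to equal one at $s=0$. For some $k=\Theta(\sqrt\Lambda\log(\Lambda Z/\zeta))$, we have $|p(s)-1/s|\le\zeta/(30\lambda\sqrt Z)$ on this interval. By the three-term recurrence, the coefficients of $p$ satisfy $\sum_j|p_j|\le15^{k+1}$. Put $\tilde\nu_e=\Delta_e\sqrt{\bar w_e}\,(p(\Pi\Delta)\theta)_e$. By (4), $\sum_{e\in X}|\tilde\nu_e-\nu_e|\le\zeta/10$.

Expanding the matrix products gives

$$\tilde\nu_e=\sum_{j=0}^k\ \sum_{e_0=e,\,e_1,\dots,e_j}c(e_0,\dots,e_j)\,\Delta_{e_0}\cdots\Delta_{e_j}, \tag{5}$$

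with known coefficients $c(e_0,\dots,e_j)=p_j\sqrt{\bar w_{e_0}}\,\Pi_{e_0e_1}\cdots\Pi_{e_{j-1}e_j}\theta_{e_j}$. Let $\alpha_e$ be the sum of the $|c|$ in (5), and $\alpha=\sum_{e\in X}\alpha_e$.

We now apply [15, Theorem 1.5]: *for every weighted graph on $N$ vertices, the entrywise absolute value of its weighted transfer impedance matrix has spectral norm $O(\log^2N)$.* Our $\Pi$ is this matrix for the stopped envelope with all terminals merged. Parallel edges are harmless, because splitting an edge conjugates the absolute value matrix by an isometry. Together with (4), this yields $\alpha\le(\log n)^{O(k)}$.

One *trial* proceeds as follows. Draw $e$ with probability $\alpha_e/\alpha$. Draw $M=\lceil(10\alpha/\zeta)^2\rceil$ independent terms of (5), with probabilities $|c|/\alpha_e$. Let $\rho\in[-1,1]$ be the average of their values $\operatorname{sign}(c)\Delta_{e_0}\cdots\Delta_{e_j}$. Accept $e$ with probability $\max\{\rho,0\}$.

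Given $e$, the average $\rho$ has mean $\tilde\nu_e/\alpha_e$ and variance at most $1/M$. Since $\nu_e\ge0$, a trial outputs $e$ with probability $\mu_e/\alpha$, where

$$|\mu_e-\nu_e|\le\alpha_e/\sqrt M+|\tilde\nu_e-\nu_e| .$$

These errors sum to at most $\zeta/5$, and $\sum_e\nu_e\ge1-\zeta/10$ by Step 2. So a trial accepts with probability at least $1/(2\alpha)$, and the vertex recorded by an accepted edge is within $3\zeta/10$ of an exact jump in total variation. We give up and return $x$ after $\lceil2\alpha\ln(2/\zeta)\rceil$ trials, which happens with probability at most $\zeta/2$.

A term is drawn one edge at a time, from precomputed tables of polynomial size, in $O(k\log n)$ operations. The total cost is $(\log n)^{O(k)}$. ■

The cost of a jump depends on the size of $S$, but not on the distance traveled. Part (a) says that the walk contains few such jumps. So a small set can be left cheaply, however often the walk returns to it.

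### 3.4 Blocks and hubs

We now cover the network by small overlapping *blocks*, and attach a much smaller set of hubs. A hub $z$ is a new vertex joined to the free vertices $x$ with weights $c_{xz}\ge0$. Eliminating it is equivalent to adding edges of energy $\min_s\sum_xc_{xz}(f_x-s)^2$.

**PROPOSITION 4.** *Consider a known tame network with $N$ free vertices. Let $D\ge1$ and $0<\eta\le1$. In expected polynomial time, we can find functions $\varphi_j\ge0$ with $\sum_j\varphi_j^2=1$, each supported on at most $16D^2$ vertices, and $O(N\log n/D)$ hubs with $\sum_{x,z}c_{xz}\le\operatorname{tr}A$, such that for all $f$:*

$$\sum_z\min_s\sum_xc_{xz}(f_x-s)^2\le\eta E(f), \tag{6}$$

$$\sum_jE(f\varphi_j)\le\Gamma\Big(E(f)+\sum_{x,z}c_{xz}f_x^2\Big),\qquad\Gamma=O(\eta^{-1}\log^2n). \tag{7}$$

*No hubs are used if $N\le16D^2$.*

**Proof:** If $N\le16D^2$, take the single function $\varphi=1$. Otherwise, we improve the functions by local search until few small eigenvalues remain, and then sample the hubs.

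*Step 1.* Start with the indicators of single vertices. For the current family, let $\Phi_{xy}=\sum_j\varphi_j(x)\varphi_j(y)\in[0,1]$ and $m_x=\sum_yA_{xy}\Phi_{xy}$. Then $a\le m_x\le A_{xx}$ and $\sum_xm_x=\sum_jE(\varphi_j)$. Write $\|f\|_m^2=\sum_xm_xf_x^2$. By (2),

$$\sum_jE(f\varphi_j)=\|f\|_m^2+\sum_{\{x,y\}\text{ free}}w_{xy}\Phi_{xy}(f_x-f_y)^2\le\|f\|_m^2+E(f). \tag{8}$$

Call a nonzero $\psi\ge0$ an *improvement* if its support has at most $16D^2$ vertices and $E(\psi)\le\frac14\|\psi\|_m^2$. Scale it so that $\max\psi^2=\frac12$. Multiply every $\varphi_j$ by $h=\sqrt{1-\psi^2}$, and add $\psi$ to the family. Since $|h_x-h_y|\le|\psi_x-\psi_y|$, the equality in (8) shows that $\sum_jE(\varphi_j)$ decreases by at least $\|\psi\|_m^2-2E(\psi)\ge a/4$. So at most $4a'/a$ improvements can be made.

*Step 2.* Let $\mathcal L=\operatorname{diag}(m)^{-1}A$ and $P=(I+\mathcal L)^{-t}$, where $t=O(\log n)$ is an integer with $(33/32)^{1-2t}\le1/(32D)$. The matrix $P$ is nonnegative, its row sums are at most one, and $m_xP_{xz}=m_zP_{zx}$. We claim that an improvement can be found whenever $\operatorname{tr}P^2\ge N/D$.

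Let $\psi_z(x)=\max\{P_{xz}-\frac1{4D},0\}$. Then

$$\frac{\|\psi_z\|_m^2}{m_z}\ge(P^2)_{zz}-\frac1{2D},\qquad\frac{E(\psi_z)}{m_z}\le(\mathcal LP^2)_{zz}.$$

Each $x$ lies in at most $4D$ supports, so at most $N/(4D)$ supports have more than $16D^2$ vertices. Since $(P^2)_{zz}\le1$, summing over the remaining $z$ gives

$$\sum_z\frac{\|\psi_z\|_m^2}{m_z}\ge\operatorname{tr}P^2-\frac{3N}{4D}\ge\frac14\operatorname{tr}P^2 .$$

On the other hand, splitting the eigenvalues of $\mathcal L$ at $\frac1{32}$ gives

$$\sum_z\frac{E(\psi_z)}{m_z}\le\frac1{32}\operatorname{tr}P^2+N(33/32)^{1-2t}\le\frac1{16}\operatorname{tr}P^2 .$$

So one of these $\psi_z$ is an improvement. We repeat until $\operatorname{tr}P^2<N/D$. At that point, the number $r$ of eigenvalues of $\mathcal L$ that are at most $1/(2t)$ satisfies $r\le3N/D$. Let $\xi_1,\dots,\xi_r$ be corresponding eigenvectors, orthonormal with respect to $E$.

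*Step 3.* Choose an integer $T=O(\log^2n)$ with $T\ge2t$ and $2^{-T/2t}\sqrt{a'/a}\le1/N$. Let $R=(I+\mathcal L)^{-T}$ and $q_z=\max_xR_{xz}$. Splitting the spectrum at $1/(2t)$ gives $R=R'+R''$, where $R'$ has rank at most $r$ and all entries of $R''$ are at most $1/N$ in absolute value.

We can write $\sum_zq_z=\operatorname{tr}(JR)$, where $J$ has a single one in each row and zeros elsewhere. The matrix $JR'$ has rank at most $r$ and absolute row sums at most two, so its trace is at most $2r$. Hence $\sum_zq_z\le2r+1$.

Let $H_z(f)=\min_s\sum_xm_xR_{xz}(f_x-s)^2$ and $\rho_x=\sum_zR_{xz}\le1$. Taking $s=f_z$ gives

$$\frac12\sum_zH_z(f)+\sum_xm_x(1-\rho_x)f_x^2\le\langle f,(I-R)f\rangle_m\le T\,E(f). \tag{9}$$

Put $\sigma_z=q_z+\frac1T\sum_iH_z(\xi_i)$. By (9), $\sum_z\sigma_z\le4r+1$. Split $f=f'+f''$ at the same point of the spectrum. Then $H_z(f')\le E(f')\sum_iH_z(\xi_i)$ and $H_z(f'')\le q_z\|f''\|_m^2\le Tq_zE(f'')$. By Cauchy–Schwarz, $H_z\le T\sigma_zE$.

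*Step 4.* Keep each $z$ independently with probability $\pi_z=\min\{1,C\sigma_z\ln n\}$, for a large constant $C$. We use the matrix Chernoff bound [19]: *if independent positive semidefinite $N\times N$ matrices have norms at most $\tau$ and their expected sum has norm at most 2, then their sum has norm above 4 with probability at most $N(\mathrm e/4)^{2/\tau}$.*

Apply it to the forms $H_z/\pi_z$, measured relative to $TE$, with $\tau=1/(C\ln n)$. Terms with $\pi_z=1$ can be split into small deterministic pieces. The random terms of $\hat\rho_x=\sum_{z\text{ kept}}R_{xz}/\pi_z$ are also at most $\tau$, so the scalar Chernoff bound applies to them. With Markov's inequality for the count, we obtain, with probability at least $\frac12$,

$$\sum_{z\text{ kept}}H_z/\pi_z\le4TE,\qquad|\hat\rho_x-\rho_x|\le\tfrac14\ \text{ for all }x,\qquad\#\{z\text{ kept}\}=O(N\log n/D).$$

These conditions can be checked, and we resample until they hold.

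For each kept $z$, create a hub with $c_{xz}=\eta\,m_xR_{xz}/(4T\pi_z)$. Then (6) holds, and the total weight is at most $\sum_xm_x\le\operatorname{tr}A$. Finally, $1\le\frac43(1-\rho_x+\hat\rho_x)$, so (9) yields

$$\|f\|_m^2\le\frac43\Big(TE(f)+\frac{4T}\eta\sum_{x,z}c_{xz}f_x^2\Big).$$

Together with (8), this proves (7). ■

Inequality (6) says that the hubs are weak. We show next that (7) makes them strong enough to be reached after the walk has passed through only a few blocks.

### 3.5 Algorithm

We use the parameters

$$D=\exp\sqrt{\ln n\ln K},\quad Z=16D^2,\quad d=\Big\lceil\frac{2\ln n}{\ln D}\Big\rceil,\quad\eta=\frac\delta{20d\Lambda\beta},\quad\zeta=K^{-11d}.$$

Since $\ln K\le3\ln n$, both $d\ln K$ and $\lambda$ are $O(\sqrt{\ln n\ln K})$, which is $O(\log n)$.

**Preprocessing.** Let $U_0=u$. Give every vertex of $U_0$ a *leak*, which is an edge of weight $a$ to the sink. For $s=0,\dots,d-1$, take the Schur complement of the current envelope onto $U_s$ and apply Proposition 4. Attach the resulting hubs to $U_s$, give each a leak, and call them $U_{s+1}$. The supports $S_j$ of the functions $\varphi_j$ are the blocks of layer $s$.

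Every added edge has the same known weight in the envelope and in the true network. So $w\le\bar w$ and $\bar E\le\Lambda E$ continue to hold. We have $|U_{s+1}|\le|U_s|/\sqrt D$. Thus there are at most $n$ hubs, $|U_{d-1}|\le\sqrt D$, and $U_d$ is empty. The trace of the Schur complement grows by at most $a|U_{s+1}|$ from one layer to the next. So the full network has trace $O(dn^{b+2})\le a'$, and all networks involved are tame.

Let $V_s$ consist of the terminals and the layers $U_s,\dots,U_{d-1}$. For a block $S_j$ of layer $s$, treat $V_s\setminus S_j$ as terminal, and divide $S_j$ into $O(\log n)$ *groups* whose capacities are within a factor of two. This is possible because capacities lie in $[a,a']$. We write $\mathrm{Jump}(S_j,x)$ for the jump with these terminals, where $S$ is the group of $x$. We prepare the tables of Proposition 3 for every such jump.

> **Algorithm 1** $\mathrm{Climb}(s,x)$.
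>
> **Input:** level $s$, vertex $x$
>
> **if** $s=0$ **then return** $x$
> $x\leftarrow\mathrm{Climb}(s-1,x)$
> **while** $x\notin V_s$
> &emsp;draw a block $S_j$ of layer $s-1$ with probability $\varphi_j(x)^2$
> &emsp;**while** $x\in S_j$
> &emsp;&emsp;$x\leftarrow\mathrm{Jump}(S_j,x)$
> &emsp;&emsp;$x\leftarrow\mathrm{Climb}(s-1,x)$
>
> **Output:** $x$

**PROPOSITION 5.** *With exact jumps, $\mathrm{Climb}(s,x)$ samples the first vertex of $V_s$ visited by the true walk from $x$ on the enlarged network. It makes at most $K^{10s}$ jumps in expectation.*

**Proof:** By the strong Markov property, we can realize all jumps along one trajectory. By induction, neither line of the inner loop runs past a visit to $V_{s-1}\setminus S_j$. So the inner loop ends exactly at the first such visit. This set contains $V_s$, which proves the first claim.

*The inner loop.* Run an independent tick process for each group of $S_j$. Every iteration, except possibly the last, uses a different tick. By Proposition 3(a), the expected number of iterations is $O(\lambda^2\Lambda\beta\log n)$.

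*The outer loop.* Make $V_s$ terminal and take the true Schur complement onto $U_{s-1}$. Call its matrix $\mathcal A$. Its energy is

$$\mathcal E(f)=E_0(f)+\sum_{y,z}c_{yz}f_y^2,\qquad E_0\le\bar E_0\le\Lambda E_0,$$

where $\bar E_0$ is the energy to which Proposition 4 was applied and $E_0$ is its true counterpart. Condition on the vertex at which the outer loop starts, and let $g$ be the Green function of $\mathcal A$ from it.

Let $\nu_y$ be the expected number of outer iterations that start at $y$. It is finite because each iteration contains a step of the walk. During the iterations that use $S_j$, the expected time spent at the vertices of $S_j$ is

$$h_j=(\mathcal A_{S_jS_j})^{-1}(\varphi_j^2\nu).$$

Extending by zero, we have $\sum_jh_j=g$. Apply Proposition 1(a) on each $S_j$ to $f=\varphi_j\sqrt g$, and sum over $j$:

$$\sum_{y:\nu_y>0}\nu_y\,g_y\sum_{j:\,y\in S_j}\frac{\varphi_j(y)^4}{h_j(y)}\le\sum_j\mathcal E(\varphi_j\sqrt g).$$

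By Cauchy–Schwarz, the inner sum is at least $(\sum_j\varphi_j(y)^2)^2/\sum_jh_j(y)=1/g_y$. Therefore (7) and Proposition 1(b) give

$$\sum_y\nu_y\le(\Gamma+1)\Lambda\,\mathcal E(\sqrt g)\le(\Gamma+1)\Lambda\beta .$$

*The recursion.* The expected total number of inner iterations in one call is at most some $I=O(\Gamma\lambda^2\Lambda^2\beta^2\log n)=O(\Lambda^3\delta^{-1}\log^9n)$. So $1+I\le K^{10}$. Let $N_s$ be the largest expected number of jumps over all starting vertices. Then $N_0=0$ and $1+N_s\le(1+I)(1+N_{s-1})$. ■

**Proof of Theorem 1:** We run $\mathrm{Climb}(d,v)$ with the approximate jumps of Proposition 3(b), and return the sink if it attempts more than $K^{11d}$ jumps. There are four sources of error.

1. *Leaks.* A path from $v$ to a label in the envelope shows that the true Green function from $v$ is at most $\Lambda n^{b+1}$. Adding edges preserves this bound. A new leak is thus used with probability at most $a\Lambda n^{b+1}$, and the at most $2n$ leaks contribute $\delta/4$.
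2. *Hubs.* By (6), each layer of hubs is equivalent to edges of energy at most $\eta\bar E\le\eta\Lambda E$. By Proposition 2, the layers contribute $5d\eta\Lambda\beta=\delta/4$.
3. *Approximate jumps.* Couple each jump with an exact one until they first differ. This contributes $\zeta K^{10d}\le\delta/4$.
4. *The cutoff.* By Markov's inequality, this contributes $K^{-d}\le\delta/4$.

The cost is at most $K^{11d}(\log n)^{O(\sqrt\Lambda\log(\Lambda Z/\zeta))}$, which is of the form $Q$. ■

### 3.6 Confident predictions

Let $C_\varepsilon=\{x:\|\mathbf f_x^*\|_\infty>\varepsilon\}$ be the core of the true HS, including the labeled vertices. Let $N_\varepsilon$ consist of $C_\varepsilon$ and its neighbors in $\bar W$.

**THEOREM 2.** *Under the assumptions of Theorem 1, let $\delta\ge2/n$ and $2\delta<\varepsilon<1$. With probability at least $1-1/n$, we can find a set $C$ with $C_\varepsilon\subseteq C\subseteq C_{\varepsilon-2\delta}$, and estimate $\mathbf f^*_x$ within $\delta$ in the max-norm for all $x\in C$, using at most $|N_{\varepsilon-2\delta}|\,Q$ reads.*

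**Proof:** We estimate a row of $F^*$ from $O(\delta^{-2}\log n)$ samples of accuracy $\delta/2$. This factor is absorbed in $Q$. By Hoeffding's inequality, all estimates that we make are within $\delta$ with probability at least $1-1/n$.

Start with $C=l$. Estimate each neighbor of $C$ in $\bar W$ once, add it to $C$ if its estimated confidence exceeds $\varepsilon-\delta$, and continue until no new neighbor remains. Then $C\subseteq C_{\varepsilon-2\delta}$, and only vertices of $N_{\varepsilon-2\delta}$ are examined. By the maximum principle, each vertex with $f_x^*[k]>\varepsilon$ is joined in $W$ to a label of class $k$ by a path of such vertices. So all of $C_\varepsilon$ is found. ■

The linear dependence on the core and surface is necessary in the worst case. Join $n-2$ unlabeled vertices to two differently labeled vertices by unit edges, and possibly halve one weight. Deciding whether an unlabeled vertex has confidence $\frac23$, or all have $\frac12$, takes $\Omega(n)$ reads.

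### 3.7 Practical issues

The preprocessing depends on the positions of the labels, but not on their classes or on $W$. So all weights and classes may change between two queries at no cost, provided that the envelope remains valid.

Our bounds are asymptotic. The hidden constants are large, and the preprocessing costs more than solving (1) once. We do not claim that Algorithm 1 is competitive on current datasets.

## 4. LOWER BOUND

The bound in Theorem 1 cannot be made polylogarithmic, even for $\Lambda=2$ and highly confident predictions.

**THEOREM 3.** *For all large $n$, there are an unweighted graph $\bar W$ on at most $n$ vertices, a labeling with two classes, and a vertex $v$ with the following property for $\gamma=0$. Suppose that an algorithm distinguishes $f^*_v[1]\ge0.9$ from $f^*_v[1]\le0.1$ with probability $\frac23$, for all weights in $[\frac12,1]$ on the edges of $\bar W$. Then it makes $(\log n)^{\Omega(\log\log\log n)}$ reads in the worst case.*

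The proof occupies this section. We hide one bit in a series-parallel gadget, amplify it into a confident prediction, and show that few reads do not reveal it.

### 4.1 Gadgets

Let $h=\lceil\sqrt{\ln n}\rceil$, $J=\lceil\ln^5n\rceil$, and $r=\lfloor\frac12\log_2\ln\ln n\rfloor$. The *value* of a two-terminal gadget is its effective conductance, divided by its conductance under unit weights. For gadgets of the same shape, parallel composition takes the arithmetic mean of the values, and series composition takes the harmonic mean.

A gadget of order 0 with bit $s\in\{0,1\}$ is a path of two edges of weight $(1+s)/2$. A gadget of order $i+1$ is described by a complete $J$-ary tree of depth $2h$. Internal nodes of even depth compose their children in parallel, and those of odd depth compose them in series. Each leaf is a parallel bundle of $J$ gadgets of order $i$.

If the bit of the gadget is 1, every node of odd depth receives an independent uniform sign. If it is 0, every node of positive even depth does. Let $\sigma$ be the sum of the $h$ signs on the path to a leaf. The gadgets in that leaf receive independent bits, each equal to 1 with probability $p(\sigma)$, where $p(\sigma)$ is $\frac12(1+\sigma/\sqrt h)$ clipped to $[0,1]$. A gadget of order $r$ has $2J^{(2h+1)r}=n^{o(1)}$ edges.

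Define *ideal values* by $c_0^s=(1+s)/2$ and

$$Y=c_i^0+(c_i^1-c_i^0)\,p(\sigma),\qquad c_{i+1}^1=\mathbb E\,Y,\qquad c_{i+1}^0=1/\mathbb E[1/Y].$$

We have $Y\in[\frac12,1]$. For an independent copy $Y'$,

$$\mathbb E\,Y\;\mathbb E[1/Y]-1=\tfrac12\,\mathbb E\big[(Y-Y')^2/(YY')\big]\ge\operatorname{Var}Y .$$

By the central limit theorem, $\operatorname{Var}p(\sigma)=\Omega(1)$. So $c_{i+1}^1-c_{i+1}^0=\Omega((c_i^1-c_i^0)^2)$, and

$$\tau:=c_r^1-c_r^0\ge\exp(-O(2^r))=(\ln n)^{-o(1)}.$$

By Hoeffding's inequality, with probability $1-o(1)$ every frequency of signs among siblings, and of bits in a bundle, is within $\ln^{-2}n$ of its expectation. Assign to a node the conditional arithmetic mean of $Y$ for bit 1, or the conditional harmonic mean for bit 0, given the signs on its path. Siblings without signs receive equal values, and both kinds of composition are 1-Lipschitz in the max-norm of the logarithms. So each composition adds $O(\ln^{-2}n)$ to the error in the logarithm. A gadget of order $r$ with bit $s$ therefore has value $c_r^s\pm O(rh\ln^{-2}n)=c_r^s\pm o(\tau)$.

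### 4.2 Amplification

Take a complete binary tree with root $v$ and odd depth $H=\frac12\log_2n+O(1)$. A leaf has class 1 if most turns on its path are to the right, and class 2 otherwise. Draw one gadget of order $r$ with a uniform bit $s$, and replace every right edge by a copy of it. Replace every left edge by a gadget of the same shape whose weights all equal $(c_r^0+c_r^1)/2$. The graph has fewer than $n$ vertices.

The absorption probabilities are the currents into the leaves when the leaves are grounded and a unit current enters at $v$. Subtrees at the same depth are identical, and their normalized resistance is at most two. So the turns leading to the absorbing leaf are independent. Each has a bias of $\Omega(\tau)$, to the right if $s=1$ and to the left if $s=0$. Since $H\tau^2\to\infty$, we have $f_v^*[1]=s\pm o(1)$ with probability $1-o(1)$. The algorithm must therefore guess $s$ with probability at least $\frac23-o(1)$.

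### 4.3 Number of reads

We generate the gadget lazily. A read requests the bit of a gadget of order 0 from its parent, and all answers are stored. A gadget of positive order maintains two sign assignments, one for each value of its own bit.

When a request first passes through a node $y$ of odd depth, toward a child $y'$, one fresh sign is given both to $y$ in assignment 1 and to $y'$ in assignment 0. Other children of $y$ get fresh signs in assignment 0 when they are first visited. To answer the request, the gadget compares a fresh uniform number with the two values of $p(\sigma)$. If the outcomes agree, it returns the common outcome. Otherwise, it requests its own bit from its parent and uses the matching assignment. The top gadget obtains its bit by consulting $s$.

Each assignment on its own consists of independent uniform signs, and every answer agrees with the assignment of the true bit. So, by induction from order $r$ downward, the answers have the correct law for any adaptive algorithm.

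Consider the $q$-th request to a gadget. The two signs at a given pair of depths can differ only if the request leaves the node of odd depth through a child other than the one visited first. Such a node is a branching point of the first $q$ request paths, and there are fewer than $q$ of these. So the outcomes disagree with conditional probability at most $q/\sqrt h$, which is at most $h^{-1/4}$ when $q\le h^{1/4}$.

If the gadget receives $M$ requests, Markov's inequality also gives $\Pr[M>h^{1/4}]\le h^{-1/4}\,\mathbb EM$. Hence it requests its own bit with probability at most $2h^{-1/4}\,\mathbb EM$. Summing over the gadgets of each order, an algorithm with $q$ reads causes $s$ to be consulted with probability at most $(2h^{-1/4})^rq$.

If $s$ is not consulted, the output is independent of it. Therefore

$$q=\Omega\big((h^{1/4}/2)^r\big)=(\log n)^{\Omega(\log\log\log n)},$$

which proves Theorem 3. ■

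## 5. CONCLUSIONS

Ganu and Kveton asked whether confident predictions can be identified from a small part of the graph. We showed that they can on every graph, once a constant-factor envelope is known. At constant accuracy, the worst-case number of reads per prediction is subpolynomial but not polylogarithmic. The weights that are read are chosen adaptively and need not form an induced subgraph, so we do not address their question about the size of the smallest $\varepsilon$-subgraph.

Two further questions remain. The first is to close the gap between Theorems 1 and 3. The second is whether the envelope can be preprocessed in nearly linear time, which would be a step toward a practical method.

## 6. REFERENCES

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[2] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

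[3] A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. In *ITCS*, 2019.

[4] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[5] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[6] G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

[7] G. Ganu and B. Kveton. Nearly optimal semi-supervised learning on subgraphs. Technical report, Rutgers University, 2013.

[8] J. Kelner and A. Mądry. Faster generation of random spanning trees. In *FOCS*, 2009.

[9] T. C. Kwok, Z. Wei, and M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.

[10] R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

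[11] H. Moulinec and P. Suquet. A numerical method for computing the overall response of nonlinear composites with complex microstructure. *Computer Methods in Applied Mechanics and Engineering*, 157, 1998.

[12] M. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics*, 27, 1956.

[13] R. Sawhney, D. Seyb, W. Jarosz, and K. Crane. Grid-free Monte Carlo for PDEs with spatially varying coefficients. arXiv:2201.13240, 2022.

[14] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. In *STOC*, 2018.

[15] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018. arXiv:1708.01632.

[16] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. In *STOC*, 2008.

[17] D. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

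[18] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[20] M. Valko, B. Kveton, L. Huang, and D. Ting. Online semi-supervised learning on quantized graphs. In *UAI*, 2010.

[21] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
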